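# SLACK VARIABLES AND THE NUMBER OF LEVELS IN A HIERARCHY OF COPOSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completely positive reformulation of Arima, Kim and Kojima rests on arranging the homogeneous constraints of a quadratic optimization problem in a hierarchy of copositivity. In two examples they reduce the hierarchy to one level by adding slack variables, that is, linear functions of the variables that are nonnegative on the feasible cone. We determine how far this device goes for hierarchies on $\mathbb R^n_+$. Two levels can always be reached, with $O(n^{3/2}2^n)$ slack variables. One level can be reached if and only if a separation condition holds, and this condition can fail exactly when $n\ge5$. The exponential cost is unavoidable: for large $n$ and every $p$ from $2$ to about $n^2/576$, there is a hierarchy with $p$ levels in which removing even one level requires $2^{\Omega(n)}$ slack variables. For the standard completely positive cone of order $n$, we deduce that reaching a face takes $\Theta(n^2)$ successive exposures in the worst case. Every face is nevertheless linearly isomorphic to one reached by two exposures in order $2^{O(n)}$, whereas some face in order $6$ is not linearly isomorphic to an exposed face in any order.

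**Key words.** Completely positive cone, hierarchy of copositivity, slack variables, non-exposed faces.

**AMS subject classifications.** 90C20, 90C25, 52A20

## 1. Introduction.

Many nonconvex quadratic optimization problems (abbreviated as QOPs) have the same optimal value as a linear optimization problem over the completely positive cone (abbreviated as CPP). Burer [4] established such a reformulation for linear constraints in nonnegative and binary variables. Arima, Kim and Kojima [1] gave a more general model, with one inhomogeneous quadratic equality and an ordered list of homogeneous ones. Their key assumption, a *hierarchy of copositivity*, asks each form in the list to be nonnegative on the part of the underlying cone where the preceding forms vanish. The positions in the list are the *levels*. Peña, Vera and Zuluaga [14] use a corresponding condition in polynomial optimization.

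The number of levels depends on the formulation. In Section 5.2 of [1], two slack variables turn a hierarchy with three levels into one with a single level, and the same method is applied to mixed-binary QOPs. The resulting CPPs have only two equality constraints. This raises two questions. Can slack variables always flatten the hierarchy? If they can remove some levels, how many slack variables does it take?

The closest earlier work concerns faces. Kim, Kojima and Toh [8] showed that hierarchies describe faces of the completely positive cone, and that a single level describes an exposed face. Zhang [16] proved that non-exposed faces exist in every order $n\ge5$. Kostyukova [9] constructed further examples, and Nishijima [13] classified facial exposedness for completely positive cones over symmetric cones. Thus a second level is sometimes needed in the original variables. Nishijima [12] also constructed chains of faces of quadratic length. A long chain gives no lower bound on the number of levels, however, because its last member may be exposed in one step. We know of no earlier lower bound on the necessary number of levels that grows with $n$, or that survives the addition of slack variables.

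The purpose of this paper is to answer both questions for hierarchies on $\mathbb R^n_+$ with arbitrary real data.

- Every hierarchy with $p$ levels can be reduced to two levels with at most $p\binom{n}{\lfloor n/2\rfloor}$ slack variables (Theorem 3.2).
- Reduction to one level is possible exactly when the feasible cone has enough complementary pairs of valid linear inequalities. This always holds for $n\le4$ and can fail for every $n\ge5$ (Theorem 3.3).
- For $n\ge540$, there are feasible cones that need $\Omega(n^2)$ levels, and for which saving a single level takes $2^{\Omega(n)}$ slack variables (Theorem 3.4).

The worst-case number of levels is therefore $\Theta(n^2)$, and the worst-case number of slack variables needed to reach two levels is $2^{\Theta(n)}$. After one more variable is added, the lower bounds hold for all linear isomorphisms between faces of completely positive cones (Theorem 3.6). They do not cover formulations that merely project onto the feasible cone.

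Section 2 fixes notation and defines the reduction by slack variables. Section 3 states the results, and Section 4 contains the longer proofs. Section 5 gives three small examples, and Section 6 lists what remains open.

## 2. Preliminaries.

### 2.1. Notation and symbols.

We identify a symmetric matrix $H\in\mathbb S^n$ with its quadratic form, and write $H(x,y)=x^THy$ and $H(x)=H(x,x)$. For a closed, not necessarily convex, cone $Y\subset\mathbb R^n_+$, let
$$\mathbb C^*_Y=\Big\{\sum_{i=1}^r y^i(y^i)^T:\ y^i\in Y,\ r\ge1\Big\}.$$
For $Y=\mathbb R^n_+$ this is the completely positive cone, denoted by $\mathbb C^*_n$. The extreme rays of $\mathbb C^*_Y$ are generated by the matrices $yy^T$ with $0\ne y\in Y$, so $\mathbb C^*_Y$ determines $Y$. Two cones are *linearly isomorphic* if a linear bijection between their spans maps one onto the other.

The support of a vector $x$ is $\operatorname{supp}x$. The inequality $x\ge0$ is componentwise. We write $x\succ0$ if $x\neq0$ and its first nonzero coordinate is positive, and $x\succeq0$ if $x\succ0$ or $x=0$.

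### 2.2. Hierarchies and faces.

The model of [1] is
$$\text{minimize } Q(x)\quad\text{subject to } x\in\mathbb K,\ H_0(x)=\rho,\ H_\ell(x)=0\ (\ell=1,\dots,p),\tag{2.1}$$
where $\mathbb K$ is a closed cone, $\rho>0$, and $H_0$ is nonnegative on $\mathbb K$. Put
$$Z_0=\mathbb K,\qquad Z_\ell=\{x\in Z_{\ell-1}:H_\ell(x)=0\}\quad(\ell=1,\dots,p).$$
We call $H_1,\dots,H_p$ a *hierarchy on* $\mathbb K$ if $H_\ell$ is nonnegative on $Z_{\ell-1}$ for every $\ell$. By scaling, this is equivalent to Conditions $(\widetilde{\rm B})$ and $(\widetilde{\rm C})$ of [1] taken together. We call $Z_p$ the *feasible cone* of the hierarchy.

Let $\operatorname{lev}(Z;\mathbb K)$ be the least number of levels of a hierarchy on $\mathbb K$ with feasible cone $Z$, or $\infty$ if there is none. For $Z\subset\mathbb R^n_+$ we write $\operatorname{lev}(Z)=\operatorname{lev}(Z;\mathbb R^n_+)$, and call $Z$ *hierarchical* if this number is finite.

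The *depth* of a face $F$ of $\mathbb C^*_n$ is the least $p$ for which there is a chain $\mathbb C^*_n=F_0\supset\dots\supset F_p=F$ with each $F_\ell$ an exposed face of $F_{\ell-1}$; compare [10]. Every proper face of a closed convex cone lies in an exposed face of smaller dimension than the cone, so the depth is at most $n(n+1)/2$.

If $H$ is nonnegative on $Y$ and has zero set $Y'$ in $Y$, then $H$ exposes the face $\mathbb C^*_{Y'}$ of $\mathbb C^*_Y$. All exposed faces of $\mathbb C^*_Y$ arise in this way. Hence, as in [8], $Z\mapsto\mathbb C^*_Z$ is a bijection from hierarchical cones to faces of $\mathbb C^*_n$, and
$$\operatorname{lev}(Z)=\text{depth of }\mathbb C^*_Z\le n(n+1)/2.\tag{2.2}$$

### 2.3. Slack variables.

Let $Z\subset\mathbb R^n_+$ be hierarchical. A system of $s$ *slack variables* is an $s\times n$ matrix $A$ with $Az\ge0$ for all $z\in Z$. It replaces $Z$ by
$$Z^A=\{(z,Az):z\in Z\}\subset\mathbb R^{n+s}_+.$$
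Define $\operatorname{lev}_s(Z)$ as the minimum of $\operatorname{lev}(Z^A)$ over all such $A$ with at most $s$ rows. The new hierarchy may use arbitrary quadratic forms in all the variables.

In the variables $(x,y)\in\mathbb R^{n+s}_+$, keep the objective $Q(x)$ and replace $H_0(x)$ by $H_0(x)+\|y-Ax\|^2$. A hierarchy for $Z^A$ then gives a QOP equivalent to (2.1). The other conditions (A), (A)$'$ and (D) of [1] are preserved, and the associated CPP has one more equality constraint than the new hierarchy has levels.

**Lemma 2.1.** *Let $B:V\to\mathbb R^N$ be an injective linear map, $P=\{x\in V:Bx\ge0\}$, and $Y\subset P$.*

(i) $\operatorname{lev}(Y;P)\le\operatorname{lev}(BY)\le\operatorname{lev}(Y;P)+1$.

(ii) *Suppose that $Y$ is the feasible cone of a hierarchy $H_1,\dots,H_p$ on $P$ in which $H_1$ is a sum of products $(Bx)_i(Bx)_j$. Then $\operatorname{lev}(BY)\le p$.*

*Proof.* Composing a hierarchy for $BY$ with $B$ gives the first inequality. For the second, let $B^+$ be a left inverse of $B$ and let $R(y)$ be the squared distance from $y$ to the subspace $BV$. A hierarchy $H_1,\dots,H_p$ for $Y$ gives the hierarchy $R(y),H_1(B^+y),\dots,H_p(B^+y)$ for $BY$. In case (ii), replace its first two forms by $R(y)+\sum y_iy_j$. ∎

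## 3. Main results.

### 3.1. Reduction to two levels.

Let $H_1,\dots,H_p$ be a hierarchy on $\mathbb R^n_+$ with feasible cone $Z$. Write $h(x,y)=(H_1(x,y),\dots,H_p(x,y))$ and $h(x)=h(x,x)$. The definition of a hierarchy says that
$$h(x)\succeq0\ \text{ for all }x\ge0,\qquad Z=\{x\ge0:h(x)=0\}.\tag{3.1}$$
The first lemma extends to hierarchies the decomposition of a zero of a copositive matrix into minimal zeros; see Hildebrand [6].

**Lemma 3.1.** *There are $z^1,\dots,z^r\in Z$, with $r\le\binom n{\lfloor n/2\rfloor}$, that have the following property. Call $I\subset\{1,\dots,r\}$ a clique if $h(z^i,z^j)=0$ for all $i,j\in I$. Then $Z$ consists of the vectors $\sum_{i\in I}\mu_iz^i$ with $I$ a clique and $\mu_i\ge0$.*

*Proof.* Let $z,u\in Z$ with $\operatorname{supp}u\subset\operatorname{supp}z$. For small $t$ of either sign, $z+tu\ge0$, and so $h(z+tu)=2t\,h(z,u)\succeq0$. Hence $h(z,u)=0$, and $z+tu\in Z$ whenever $z+tu\ge0$. If also $v\in Z$ and $\operatorname{supp}v\subset\operatorname{supp}z$, the same argument gives $h(z+u,v)=h(z,v)=0$. Thus $h(u,v)=0$.

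For each inclusion-minimal support of a nonzero element of $Z$, choose one $z^i\in Z$ with that support. By Sperner's theorem, a family of pairwise incomparable subsets of an $n$-element set has at most $\binom n{\lfloor n/2\rfloor}$ members.

Given $0\ne z\in Z$, choose $z^i$ with $\operatorname{supp}z^i\subset\operatorname{supp}z$ and subtract the largest multiple of it that leaves a nonnegative vector. The result lies in $Z$ and has smaller support. By induction, $z$ is a nonnegative combination of vectors $z^i$ supported in $\operatorname{supp}z$, and their indices form a clique by the first paragraph. Conversely, $h$ vanishes on every combination over a clique. ∎

**Theorem 3.2.** *Let $Z$ be the feasible cone of a hierarchy $H_1,\dots,H_p$ on $\mathbb R^n_+$. There are a system $A$ of $s\le p\binom n{\lfloor n/2\rfloor}$ slack variables and a linear combination $H$ of $H_1,\dots,H_p$ such that*
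$$H(x)>0\quad\text{if } x\ge0,\ Ax\ge0,\ x\notin Z.\tag{3.2}$$
*Consequently, $\operatorname{lev}_s(Z)\le2$.*

*Proof.* See Section 4.1.

By (2.2), $O(n^{3/2}2^n)$ slack variables always suffice. So every QOP over $\mathbb R^n_+$ that satisfies the conditions of [1] has, after adding slack variables, an exact CPP with at most three equality constraints. In [1] this was observed for mixed-binary QOPs.

### 3.2. Reduction to one level.

The first of the two levels in Theorem 3.2 only enforces linear equations. Even so, it cannot always be merged with the second. Call a pair $(\alpha,\beta)$ of linear functions *complementary on* $Z$ if $\alpha\ge0$, $\beta\ge0$ and $\alpha\beta=0$ on $Z$.

**Theorem 3.3.** *For a hierarchical cone $Z\subset\mathbb R^n_+$, the following are equivalent.*

(a) *$\operatorname{lev}_s(Z)\le1$ for some $s$.*

(b) *There is an injective linear map $L:\operatorname{span}Z\to\mathbb R^N$, for some $N$, with $LZ\subset\mathbb R^N_+$ and $\operatorname{lev}(LZ)\le1$.*

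(c) *Whenever $z,z'\in Z$ and $z+z'\notin Z$, some complementary pair on $Z$ satisfies $\alpha(z)\beta(z')>0$.*

*These conditions hold for every hierarchical cone in $\mathbb R^n_+$ if and only if $n\le4$.*

*Proof.* Clearly (a) implies (b). Assume (b), so that $LZ$ is the zero set in $\mathbb R^N_+$ of a copositive matrix $H$. Each $y\in LZ$ minimizes $H$ over $\mathbb R^N_+$. Hence $Hy\ge0$, and $y_i(Hy)_i=0$ for all $i$. The functions $\alpha_i(x)=(Lx)_i$ and $\beta_i(x)=(HLx)_i$, extended linearly to $\mathbb R^n$, are therefore complementary on $Z$. If $z,z'\in Z$ and $z+z'\notin Z$, then
$$0<H(Lz+Lz')=2\sum_i\alpha_i(z)\beta_i(z').$$
This gives (c).

Assume (c). By Lemma 3.1, $P=\operatorname{conv}Z$ is the polyhedral cone generated by $z^1,\dots,z^r$. For each $(i,j)$ with $h(z^i,z^j)\ne0$, choose a complementary pair with $\alpha_{ij}(z^i)\beta_{ij}(z^j)>0$. The form $H=\sum\alpha_{ij}\beta_{ij}$ is nonnegative on $P$ and vanishes on $Z$. If it vanishes at $x=\sum\mu_iz^i$ with $\mu\ge0$, then $\{i:\mu_i>0\}$ is a clique, so $x\in Z$. Take as slack variables a system of inequalities describing $P$, together with all $\alpha_{ij}$ and $\beta_{ij}$. Lemma 2.1(ii) gives (a).

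For $n\le4$, $\mathbb C^*_n$ is the cone of positive semidefinite matrices with nonnegative entries [11]. It is thus a spectrahedron, and all faces of a spectrahedron are exposed [15]. So $\operatorname{lev}(Z)\le1$. For $n\ge5$, Section 5.1 gives a hierarchical cone that violates (c). ∎

The proof shows that whenever one level can be reached, linear equations and complementarity conditions already reach it. In this sense the method of [1, Section 5.2] is complete.

### 3.3. The cost of removing one level.

**Theorem 3.4.** *Let $n\ge540$, $m=\lfloor(n-60)/48\rfloor$ and $2\le p\le4m(m+1)$. There is a hierarchy on $\mathbb R^n_+$ with $p$ levels whose feasible cone $Z$ satisfies*
$$\operatorname{lev}(Z;P')\ge p\tag{3.3}$$
*for every cone $P'\supset Z$ defined in $\operatorname{span}Z$ by fewer than $2^m$ homogeneous linear inequalities. In particular,*
$$\operatorname{lev}_s(Z)=p\qquad(0\le s<2^m-n).\tag{3.4}$$

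*Proof.* See Section 4.2.

Here $m\ge10$ and $n+1\le48m+108<2^m$, so (3.4) includes $\operatorname{lev}(Z)=p$. Together with (2.2), it shows that the largest depth of a face of $\mathbb C^*_n$ is $\Theta(n^2)$.

There is also a consequence for facial reduction [3]. If $H_0$ is strictly copositive, the feasible region of the CPP is a base of $\mathbb C^*_Z$. Each reduction step passes to an exposed face of the current face. Hence at least $p$ steps are needed, whichever linear equations describe the region, and even after adding fewer than $2^m-n$ slack variables.

### 3.4. Faces up to linear isomorphism.

Slack variables replace $\mathbb C^*_Z$ by a linearly isomorphic face. The next lemma is a converse for cones that have a common direction of recession.

**Lemma 3.5.** *Let $Y\subset\mathbb R^n_+$ and $Y'\subset\mathbb R^N_+$ be closed cones, and suppose that $Y+\mathbb R_+c\subset Y$ for some nonzero $c\in Y$. If $\mathbb C^*_Y$ and $\mathbb C^*_{Y'}$ are linearly isomorphic, then $Y'=LY$ for an injective linear map $L$ on $\operatorname{span}Y$.*

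*Proof.* See Section 4.3.

**Theorem 3.6.**

(i) *Every face of $\mathbb C^*_n$ is linearly isomorphic to a face of depth at most two of $\mathbb C^*_N$, for some $N\le n+\frac{n(n+1)}2\binom n{\lfloor n/2\rfloor}$.*

(ii) *Some face of $\mathbb C^*_6$ is not linearly isomorphic to an exposed face of $\mathbb C^*_N$ for any $N$.*

(iii) *For $n,m,p$ as in Theorem 3.4, some face of $\mathbb C^*_{n+1}$ of depth $p$ is not linearly isomorphic to a face of smaller depth of $\mathbb C^*_N$ for any $N<2^m$.*

*Proof.* Part (i) follows from (2.2) and Theorem 3.2. The isomorphism is $X\mapsto BXB^T$, where $Bx=(x,Ax)$.

For (ii), let $Z\subset\mathbb R^5_+$ be a hierarchical cone violating Theorem 3.3(c). For (iii), let $Z$ be the cone of Theorem 3.4. In both cases $Y=Z\times\mathbb R_+$ is hierarchical, with the same forms as $Z$. By Lemma 3.5, a face of $\mathbb C^*_N$ isomorphic to $\mathbb C^*_Y$ equals $\mathbb C^*_{LY}$ for some injective linear map $L$.

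In (ii), a complementary pair on $Y$ restricts to one on $Z$. So $Y$ also violates (c), and $\operatorname{lev}(LY)\ge2$.

In (iii), compose a hierarchy for $LY$ with $x\mapsto L(x,0)$. This gives a hierarchy on $\{x\in\operatorname{span}Z:L(x,0)\ge0\}$ with feasible cone $Z$. By (3.3), $\operatorname{lev}(LY)\ge p$ if $N<2^m$. Taking $L$ to be the identity shows that $\mathbb C^*_Y$ has depth exactly $p$. ∎

## 4. Proofs.

### 4.1. Proof of Theorem 3.2.

Take $z^1,\dots,z^r$ from Lemma 3.1. By (3.1), $2h(z^i,z^j)=h(z^i+z^j)\succeq0$. Replace each $H_\ell$ by $\sum_{k\le\ell}\kappa^{\ell-k}H_k$, where $\kappa>0$. This preserves the first nonzero coordinate of every $h(x,y)$, and hence preserves (3.1) and the cliques. For large $\kappa$, the finitely many vectors $h(z^i,z^j)$ become componentwise nonnegative. Define
$$P=\{x\ge0:\ h(z^i,x)\ge0\ (i=1,\dots,r)\}.$$
This cone contains all $z^j$, and hence $Z$. Its $pr$ additional inequalities are our slack variables. If $P=Z$, take $H=0$. Otherwise let
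$$S=\{h(x)/\|h(x)\|:\ x\in P\setminus Z\}.$$

We claim that $g\succ0$ for every $g$ in the closure of $S$. Write $g=\lim h(x^\nu)/\|h(x^\nu)\|$ with $x^\nu\in P\setminus Z$, scaled so that $\operatorname{dist}(x^\nu,Z)=1$. We pass to subsequences freely. A point of $Z$ nearest to $x^\nu$ has the form $\sum_{i\in I}\mu_i^\nu z^i$ with $\mu^\nu_i\ge0$ and a fixed clique $I$. We may assume that each sequence $\mu_i^\nu$ is bounded or tends to infinity. Let $J\subset I$ index those that tend to infinity. Then
$$v^\nu=x^\nu-\sum_{i\in J}\mu_i^\nu z^i$$
is bounded, and we may assume that $v^\nu\to v$. Since $J$ is a clique, $h(z^i,v^\nu)=h(z^i,x^\nu)\ge0$ for $i\in J$, and
$$h(x^\nu)=c^\nu+h(v^\nu),\qquad c^\nu=2\sum_{i\in J}\mu_i^\nu\,h(z^i,v^\nu)\ge0.\tag{4.1}$$

If $c^\nu$ is unbounded, then (4.1) shows that $g$ is a limit of vectors $c^\nu/\|c^\nu\|$. It is then nonzero and nonnegative, so $g\succ0$.

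Otherwise assume that $c^\nu\to c\ge0$. The terms of $c^\nu$ are nonnegative and $\mu_i^\nu\to\infty$, so $h(z^i,v)=0$ for $i\in J$. Put
$$y^\nu=\sum_{i\in J}\mu_i^\nu z^i+v.$$
Then $h(y^\nu)=h(v)$. If $j$ lies in the support of some $z^i$ with $i\in J$, then $y_j^\nu\to\infty$. For every other $j$, $y^\nu_j=v_j=\lim x_j^\nu\ge0$. Thus $y^\nu\ge0$ for large $\nu$. Also $y^\nu\notin Z$ for large $\nu$, because $\|y^\nu-x^\nu\|\to0$. Now (3.1) gives $h(v)\succ0$. Hence $h(x^\nu)\to c+h(v)\succ0$, and $g$ is a positive multiple of this vector. The claim follows.

The set $\{g:g\succ0\}$ is convex and excludes the origin. So the convex hull of the closure of $S$ is a compact convex set that excludes the origin, and some $\lambda\in\mathbb R^p$ satisfies $\lambda^Tg>0$ on it. The form $H(x)=\lambda^Th(x)$ satisfies (3.2) and vanishes on $Z$. Thus $\operatorname{lev}(Z;P)\le1$, and Lemma 2.1(i) completes the proof. ∎

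### 4.2. Proof of Theorem 3.4.

In the construction, level $k+1$ is nonnegative because of a disjunction enforced at level $k$. The convex hull of a union of two polyhedra can have exponentially many facets (see, e.g., [5]), and this will prevent a small set of slack variables from replacing the disjunction. Two cyclic arrays of different lengths let $O(m)$ variables serve quadratically many levels. Section 5.3 shows the basic chain without these two features.

*Two polygonal cones.* Index the coordinates of $\mathbb R^3$ by $0,1,2$, and put
$$e=(1,0,0),\qquad [a,b]=a_0b_0-a_1b_1-a_2b_2,$$
$$\eta(b)=b_0-b_1-b_2,\qquad \sigma(b)=b_0+b_1+b_2.$$
Let $M=2^m$. For $t=1,\dots,4M$, let $d^t=(1,\cos\vartheta_t,\sin\vartheta_t)$ with $\vartheta_t=(2t-1)\pi/(4M)$. Let $D$ be the convex cone generated by the $d^t$, and let
$$C=\{b:[d^t,b]\ge0\ (t=1,\dots,4M)\}.$$
Both are cones over regular $4M$-gons centered at $e$. We have $[d^t,d^t]=0$ and $[d^{t'},d^t]>0$ for $t'\ne t$. For $t\le M$, all coordinates of $d^t$ are positive.

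We use the reflection construction of Ben-Tal and Nemirovski [2], in the form given by Kaibel and Pashkovich [7]. Consider a regular $4M$-gon centered at the origin of the plane, and let $R_j$ be the convex hull of its first $2^j$ vertices. For $0\le j\le m+1$, a reflection maps these vertices onto the next $2^j$. Choose the unit normal $\omega$ of its axis so that $\omega^Ty\le0$ on $R_j$. Then
$$R_{j+1}=\{y+\lambda\omega:\ y\in R_j,\ 0\le\lambda\le-2\omega^Ty\}.$$
Indeed, the right side is convex and is the union of the segments joining the points of $R_j$ to their mirror images. Since $R_0$ is a point, the polygon is an affine image of a polytope given by $2m+4$ inequalities.

Restrict this polytope to its affine hull, take as origin a relative interior point lying over the center of the polygon, and homogenize. We obtain a space $W$ and pointed cones $\widehat C,\widehat D\subset\mathbb R^3\times W$, each given by $2m+4$ inequalities, which project onto $C$ and $D$ and contain $(e,0)$ in their interiors.

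*The hierarchy.* A point $x$ of our space $V$ consists of blocks
$$a^i\in\mathbb R^3\ \ (i\bmod 4m),\qquad b^j\in\mathbb R^3\ \ (j\bmod (4m+4)),\qquad u^r,v^r,w^r\in W\ \ (r\bmod4).$$
Integer superscripts on blocks are read modulo the indicated period. Let $\bar a^r$ be the sum of the $a^i$ with $i\equiv r\pmod4$, and define $\bar b^r$ in the same way. Let $P\subset V$ be given by
$$\begin{gathered}a^i\ge0,\qquad b^j\ge0,\qquad(\bar a^r,u^r)\in\widehat D,\\ (\bar b^r+\bar a_0^{r-1}e,\ v^r)\in\widehat C,\qquad(\bar b^r+\eta(\bar b^{r-1})e,\ w^r)\in\widehat C\end{gathered}\tag{4.2}$$
for all $i,j,r$. These are $3(8m+4)+12(2m+4)=48m+60\le n$ inequalities. Adding zero rows, we write them as $Bx\ge0$ with $B:V\to\mathbb R^n$. The map $B$ is injective because $\widehat C$ and $\widehat D$ are pointed.

Define
$$H_1=a^1_0b^1_0+\sum\sigma(a^i)\sigma(a^{i'})+\sum\sigma(b^j)\sigma(b^{j'}),\qquad H_k=[a^k,b^k]\quad(k=2,\dots,p),$$
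where each sum runs over the pairs of indices at cyclic distance at least $3$. Let $Y$ be the common zero set of these forms in $P$.

**Lemma 4.1.** *The forms $H_1,\dots,H_p$ are a hierarchy on $P$.*

*Proof.* All terms of $H_1$ are nonnegative on $P$. Let $k\ge2$, and let $x\in P$ be a zero of $H_1,\dots,H_{k-1}$. To show that $H_k(x)\ge0$, we may assume that $a^k\ne0$ and $b^k\ne0$. Since $H_1(x)=0$, all nonzero blocks $a^i$ and $b^j$ have indices among $k-2,\dots,k+2$. Therefore
$$\bar a^k=a^k,\quad\bar a^{k-1}=a^{k-1},\quad\bar b^k=b^k,\quad\bar b^{k-1}=b^{k-1}.$$
By (4.2), $a^{k-1}$ and $a^k$ lie in $D$, and both $b^k+a_0^{k-1}e$ and $b^k+\eta(b^{k-1})e$ lie in $C$.

If $k=2$, then $0=a_0^1b_0^1\ge a^1_0\,\eta(b^1)$. If $k>2$, then $0=[a^{k-1},b^{k-1}]\ge a_0^{k-1}\eta(b^{k-1})$, because $a_1,a_2\le a_0$ on $D$ and $b^{k-1}\ge0$. In either case, one of the numbers $a_0^{k-1}$ and $\eta(b^{k-1})$ is nonpositive. Since $e\in C$, it follows that $b^k\in C$. Thus $[a^k,b^k]\ge0$. ∎

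For $1\le k\le p$ and $1\le t\le M$, let $f^{k,t}$ be a point with $a^k=d^t$, with $u^k$ chosen so that $(d^t,u^k)\in\widehat D$, and with all other blocks zero. Let $g^k$ have $b^k=e$ and all other blocks zero. These points satisfy (4.2) and lie in $Y$.

**Lemma 4.2.** *Let $P'\supset Y$ be defined in $\operatorname{span}Y$ by fewer than $M$ homogeneous linear inequalities. Let $1\le k<p$ and $1\le t\le M$. There are $t'\in\{1,\dots,M\}$, points $x^\pm\in P'$, and numbers $\gamma^+>0>\gamma^-$ and $\delta^\pm$ such that*
$$G(f^{k+1,t'}+\varepsilon x^\pm)=2\varepsilon\gamma^\pm\,G(f^{k+1,t'},g^{k+1})+2\varepsilon^2\delta^\pm\,G(f^{k,t},g^k)\tag{4.3}$$
*for every $\varepsilon\in\mathbb R$ and every quadratic form $G$ vanishing on $Y$.*

*Proof.* Let $E=\mathbb R\times\mathbb R\times\mathbb R^3\times W\times W$. For $\xi=(\alpha,\beta,b,v,w)\in E$, put $x(\xi)=\alpha f^{k,t}+\beta g^k+y$, where $y$ has the blocks
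$$b^{k+1}=b,\qquad b^{k+2}=(b_1+b_2)e,\qquad v^{k+1}=v,\qquad w^{k+1}=w$$
and all its other blocks are zero. The map $\xi\mapsto x(\xi)$ is linear. Let $\Xi\subset E$ be given by
$$\alpha,\beta\ge0,\quad\alpha\beta=0,\quad b\ge0,\quad(b+\alpha e,v)\in\widehat C,\quad(b+\beta e,w)\in\widehat C.$$

For $\xi\in\Xi$, the point $x(\xi)$ lies in $P$. The sign constraints and the $\widehat D$-constraints are immediate. The two $\widehat C$-constraints with $r=k+1$ are the ones just displayed. Each of the other six reads $(\lambda e,0)\in\widehat C$ with $\lambda\in\{0,\beta,b_0,b_1+b_2\}$.

Now consider $x(\xi)+\tau f^{k+1,t'}$ with $\xi\in\Xi$, $\tau\ge0$ and $t'\le M$. Its nonzero $a$- and $b$-blocks are among $a^k,a^{k+1}$ and $b^k,b^{k+1},b^{k+2}$, so the two sums in $H_1$ vanish. Suppose that $a^\ell$ and $b^\ell$ are both nonzero, where $1\le\ell\le p$. Then
$$\ell\equiv k+i\pmod{4m},\qquad \ell\equiv k+j\pmod{4m+4}$$
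for some $i\in\{0,1\}$ and $j\in\{0,1,2\}$. Reduction modulo $4$ gives $i=j$. The two periods have least common multiple $4m(m+1)\ge p$, so $\ell\in\{k,k+1\}$. At these two levels the values are $H_k=\alpha\beta=0$ and $H_{k+1}=\tau[d^{t'},b]$. Writing $E_{t'}=\{\xi\in E:[d^{t'},b]=0\}$, we conclude that
$$x(\xi)\in Y\quad(\xi\in\Xi),\qquad x(\xi)+f^{k+1,t'}\in Y\quad(\xi\in\Xi\cap E_{t'}).\tag{4.4}$$

Two properties of $\Xi$ follow from $(e,0)\in\operatorname{int}\widehat C$.

(I) *The set $\Xi$ contains a nonempty relatively open subset of each of the hyperplanes $\alpha=0$ and $\beta=0$.* Take neighborhoods of $(0,1,b,0,0)$ and $(1,0,b,0,0)$ in these hyperplanes, where $b$ is positive and close to $e$. In particular $\Xi$ spans $E$, and so $x(E)\subset\operatorname{span}Y$.

(II) *For each $t'\le M$, the set $\Xi\cap E_{t'}$ spans $E_{t'}$.* It contains $(1,0,0,v,0)$ and $(0,1,0,0,w)$ for all small $v$ and $w$, and these points span the subspace $b=0$. Moreover, every $b$ near $d^{t'}$ with $[d^{t'},b]=0$ is positive and lies in $C$. For such $b$, the point $(0,0,b,v,v)$ lies in $\Xi$ for a suitable $v$.

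The cone $\Xi'=\{\xi\in E:x(\xi)\in P'\}$ contains $\Xi$. It is therefore full-dimensional, and it has fewer than $M$ facets. If $[d^{t'},b]\ge0$ holds throughout $\Xi'$, then $\Xi'\cap E_{t'}$ is a facet by (II). The hyperplanes $E_1,\dots,E_M$ are distinct. Hence there are $t'\le M$ and a point $\xi^-\in\Xi'$ at which $[d^{t'},b]<0$. Put $\xi^+=(0,0,e,0,0)$, so that $x(\xi^+)=g^{k+1}$ and $[d^{t'},b]=1$ at $\xi^+$.

Let $G$ vanish on $Y$. By (4.4) and (I), the quadratic form $G(x(\xi))$ is a multiple of $\alpha\beta$. Evaluation at $(1,1,0,0,0)$ gives
$$G(x(\xi))=2\alpha\beta\,G(f^{k,t},g^k).$$
By (4.4) and (II), the linear function $G(f^{k+1,t'},x(\xi))$ vanishes on $E_{t'}$. Evaluation at $\xi^+$ gives
$$G(f^{k+1,t'},x(\xi))=[d^{t'},b]\,G(f^{k+1,t'},g^{k+1}).$$
Now (4.3) holds with $x^\pm=x(\xi^\pm)$, where $\gamma^\pm$ and $\delta^\pm$ are the values of $[d^{t'},b]$ and $\alpha\beta$ at $\xi^\pm$. ∎

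*Completion of the proof.* Put $Z=BY$. By Lemmas 4.1 and 2.1(ii), $Z$ is the feasible cone of a hierarchy on $\mathbb R^n_+$ with $p$ levels. Since $B$ is injective, it suffices to prove (3.3) for $Y$.

Let $P'$ be as in Lemma 4.2, and let $G_1,\dots,G_q$ be a hierarchy on $P'$ with feasible cone $Y$. Set $t_1=1$. For $k<p$, let $t_{k+1}$ be the index that Lemma 4.2 supplies for $k$ and $t=t_k$. Write $\theta_k(G)=G(f^{k,t_k},g^k)$. We show by induction on $k$ that
$$\theta_k(G_j)=0\qquad\text{whenever } j<k.\tag{4.5}$$

There is nothing to prove for $k=1$. Assume (4.5) for some $k<p$ and suppose that it fails for $k+1$. Let $j\le k$ be least with $\theta_{k+1}(G_j)\ne0$. For $i<j$, both $\theta_k(G_i)$ and $\theta_{k+1}(G_i)$ are zero. By (4.3), the forms $G_1,\dots,G_{j-1}$ vanish at the points $f^{k+1,t_{k+1}}+\varepsilon x^\pm$, which lie in $P'$ for $\varepsilon>0$. So $G_j$ is nonnegative there, that is,
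$$\gamma^\pm\theta_{k+1}(G_j)+\varepsilon\,\delta^\pm\theta_k(G_j)\ge0\qquad(\varepsilon>0).$$
Letting $\varepsilon\to0$ for both signs gives $\theta_{k+1}(G_j)=0$, a contradiction. This proves (4.5).

The point $f^{p,t_p}+g^p$ lies in $P'$. It is not in $Y$, since $H_p=1$ there. Hence some $G_j$ is nonzero at this point, where its value is $2\theta_p(G_j)$. By (4.5), $q\ge j\ge p$, which proves (3.3).

Finally, for a system $A$ of $s<2^m-n$ slack variables, apply (3.3) to $P'=\{x\in\operatorname{span}Z:x\ge0,\ Ax\ge0\}$. Lemma 2.1(i) gives $\operatorname{lev}(Z^A)\ge p$, and (3.4) follows. ∎

### 4.3. Proof of Lemma 3.5.

Let $\Phi$ be the isomorphism. It maps extreme rays onto extreme rays, so there is a positively homogeneous bijection $y\mapsto y'$ from $Y$ to $Y'$ with $\Phi(yy^T)=y'y'^T$. We show that
$$\Phi(yc^T+cy^T)=y'c'^T+c'y'^T\qquad(y\in Y).\tag{4.6}$$
The left side is defined because $y$, $c$ and $y+c$ lie in $Y$. Denote it by $R$. If $y$ is a multiple of $c$, then (4.6) follows from homogeneity. Otherwise $y'$ and $c'$ are linearly independent. Consider
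$$X(t)=\Phi\big((y+tc)(y+tc)^T\big)=y'y'^T+tR+t^2c'c'^T.$$
For $t\ge0$, this is a positive semidefinite matrix of rank one with nonnegative entries. Its $2\times2$ minors are polynomials in $t$, so they vanish for all real $t$. Its trace is positive near $t=0$, so $X(t)$ is also positive semidefinite for small negative $t$.

If $w$ is orthogonal to $y'$ and $c'$, then $w^TX(t)w=t\,w^TRw$. This is nonnegative for small $t$ of both signs, and hence identically zero. So $X(1)w=0$, and then $Rw=0$. We can therefore write
$$R=r_1y'y'^T+r_2(y'c'^T+c'y'^T)+r_3c'c'^T.$$
The rank condition becomes $(1+r_1t)(t^2+r_3t)=r_2^2t^2$ for all $t$. Comparing coefficients gives $r_1=r_3=0$ and $r_2=\pm1$.

If $r_2=-1$, then $X(t)=(y'-tc')(y'-tc')^T$. The entries of this matrix sum to zero for some $t>0$, which is impossible for a nonzero nonnegative matrix. Hence $r_2=1$, and (4.6) holds.

The linear maps $Tx=\Phi(xc^T+cx^T)$ on $\operatorname{span}Y$ and $T'x=xc'^T+c'x^T$ on $\mathbb R^N$ are injective. By (4.6), $Ty=T'y'$ for $y\in Y$. So $L=(T')^{-1}T$ is well defined on $\operatorname{span}Y$, is injective, and maps $Y$ onto $Y'$. ∎

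## 5. Examples.

Each example is a hierarchy on a pointed polyhedral cone $P=\{x:Bx\ge0\}$, with feasible cone $Y$. Lemma 2.1 turns it into a hierarchical cone $Z=BY$ in an orthant.

### 5.1. A pentagon inscribed in a circle.

Section 5.3 of [1] considers a polyhedron that lies inside a ball and touches its boundary. Let $P$ be the cone over a regular pentagon inscribed in the unit circle, and let $H_1=x_0^2-x_1^2-x_2^2$. Then $Y$ consists of the five extreme rays of $P$, and $Z\subset\mathbb R^5_+$ has $\operatorname{lev}(Z)\le2$.

If a product $\alpha\beta$ of linear functions vanishes on $Y$, then one factor vanishes on three of the rays. Any three span $\mathbb R^3$, so that factor is zero. Since $Y$ is not convex, condition (c) of Theorem 3.3 fails. Therefore $\operatorname{lev}_s(Z)=2$ for every $s$. Adding zero rows to $B$ gives the same conclusion for every $n\ge5$.

Non-exposed faces in order five are known from [16]. What this example adds is that no system of slack variables makes the face exposed.

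### 5.2. A combinatorial constraint that needs two levels.

Consider the condition on $u\in[0,1]^3$ that some coordinate equals $0$ and some coordinate equals $1$. It resembles the constraints in [1, Section 5.2]. Let $P=\{(u_0,u):0\le u_i\le u_0\ (i=1,2,3)\}$ and
$$H_1=u_0^2-u_0(u_1+u_2+u_3)+u_1u_2+u_1u_3+u_2u_3.$$
At $u_0=1$ this equals $u_1u_2u_3+(1-u_1)(1-u_2)(1-u_3)$. So $H_1\ge0$ on $P$, and $Y$ is the cone over the six edges $E_{ij}=\{u_i=0,\ u_j=1\}$ of the cube.

If a product of two affine functions vanishes on all six edges, then one factor $c_0+\sum c_iu_i$ vanishes on three of them. Vanishing on $E_{ij}$ means $c_k=0$ and $c_j=-c_0$, where $\{i,j,k\}=\{1,2,3\}$. If the three edges have three different directions, all coefficients are zero. Otherwise two of them are $E_{ij}$ and $E_{ji}$, which gives $c_k=0$ and $c_i=c_j=-c_0$. The third edge then forces $c_i=0$ or $c_j=0$, and again all coefficients are zero.

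Hence (c) fails, and $Z\subset\mathbb R^6_+$ has $\operatorname{lev}_s(Z)=2$ for every $s$.

### 5.3. A long hierarchy that is cheap to flatten.

In the variables $\alpha,\beta\in\mathbb R^p$, define $P$ by the $3p-1$ inequalities
$$\alpha\ge0,\qquad\beta_1\ge0,\qquad\beta_{k+1}+\alpha_k\ge0,\quad\beta_{k+1}+\beta_k\ge0\quad(k<p),$$
and let $H_k=\alpha_k\beta_k$. On $P$, the equation $H_k=0$ implies $\beta_{k+1}\ge0$. So these forms are a hierarchy, with $Y=\{(\alpha,\beta)\ge0:\alpha^T\beta=0\}$. The quadratic forms vanishing on $Y$ are exactly the forms $\sum\theta_k\alpha_k\beta_k$.

For $k<p$ and $\varepsilon>0$, take $\alpha_{k+1}=1$, $\alpha_k=\beta_k=\varepsilon$ and $\beta_{k+1}=\pm\varepsilon$. Set $\beta_{k+2}=\varepsilon$ if $k+2\le p$, and set all other variables to zero. These two points lie in $P$, and the form takes the values $\pm\varepsilon\theta_{k+1}+\varepsilon^2\theta_k$ at them. The induction that proved (4.5) now gives $\operatorname{lev}(Z)=p$.

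In contrast to Theorem 3.4, the $p-1$ slack variables $\beta_2,\dots,\beta_p$ reduce this hierarchy to the single level $\alpha^T\beta=0$.

## 6. Concluding Remarks.

On the nonnegative orthant, the level reduction of [1] can always be carried down to two levels, and in general no further. Before slack variables are added, quadratically many levels may be necessary. In the worst case, removing one level already costs exponentially many slack variables, and exponentially many suffice to remove all but two.

Several questions remain. The bounds match in order of growth, but their constants do not. The largest depth lies between $(1/576-o(1))n^2$ and $n(n+1)/2$, and the worst-case number of slack variables needed for two levels lies between $2^{n/48-O(1)}$ and $O(n^{3/2}2^n)$. We have not decided whether the order $6$ in Theorem 3.6(ii) can be lowered to $5$. The proof of Theorem 3.2 relies on the finite generation in Lemma 3.1, so it does not cover the nonpolyhedral cones $\mathbb K$ allowed in (2.1). Finally, auxiliary variables that are not linear functions of $x$ can change the isomorphism class of the face, and our lower bounds do not apply to them.
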